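# The number of resolvent evaluations needed for the split common null point problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split common null point problem with $t\ge 2$ output sets, given by one fixed resolvent for each maximal monotone operator and by linear operators of norm at most one. Suppose that a solution lies within distance $R\ge 8\varepsilon$ of the starting point and that the dimension is unrestricted. We prove that, up to logarithmic factors, deterministic methods need $tR/\varepsilon+\sqrt t\,(R/\varepsilon)^2$ resolvent evaluations to make every output residual at most $\varepsilon$, and that this number suffices. The upper bound is attained by a self-adaptive method that evaluates some resolvents more often than others. The second term of the lower bound also holds for randomized linear-span methods. Deterministic methods that evaluate every resolvent once per iteration need $t(R/\varepsilon)^2$ evaluations up to logarithmic factors, whatever inertial terms they use. The factor $\sqrt t$ is caused by nonlinearity: for affine resolvents it can be replaced by $\log^2t$.

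**Keywords:** Hilbert space; split common null point problem; multiple output sets; self-adaptive method; oracle complexity

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 90C60

## 1. Introduction

All Hilbert spaces in this paper are real, $I$ is the identity, and logarithms are to base $2$. For $i=1,\dots,t$, let $\mathcal T_i:\mathcal H\to\mathcal H_i$ be a bounded linear operator and let $\mathcal B_i:\mathcal H_i\to2^{\mathcal H_i}$ be maximal monotone. The split common null point problem with multiple output sets asks for a point

$$x^*\in\Omega:=\bigcap_{i=1}^t\mathcal T_i^{-1}\big(\mathcal B_i^{-1}0\big)\ne\emptyset. \tag{1.1}$$

Normal cone operators give the split feasibility problem of Censor and Elfving [6]. The null point version is due to Byrne, Censor, Gibali and Reich [3]. Reich and Tuyen [17] solved (1.1) by self-adaptive step sizes of the kind used in [13].

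In 2023, Okeke, Adamu, Promkam and Sunthrayuth [15] added quasi-nonexpansive operators $U_j$ to the problem and two inertial terms to the method:

$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ x_{n+1}=(1-\rho)y_n+\rho\sum_jw_jU_j\Big(y_n-\sum_{i=1}^t\delta_{i,n}\tau_{i,n}\mathcal T_i^*(I-J^{\mathcal B_i}_{r_{i,n}})\mathcal T_iy_n\Big).\end{cases} \tag{1.2}$$

Their aim was acceleration, and their theorem concerns weak convergence. This leaves the question of how fast (1.1) can be solved at all.

Fix one resolvent $J_i=J_{r_i}^{\mathcal B_i}$ for each output, assume $\|\mathcal T_i\|\le1$, and put

$$g_i(x):=\mathcal T_ix-J_i\mathcal T_ix.$$

A point $x$ is an *$\varepsilon$-solution* if $\max_i\|g_i(x)\|\le\varepsilon$. Let $\operatorname{dist}(x_0,\Omega)\le R$ and $\kappa:=R/\varepsilon$. We denote by $N(t,\kappa)$ the least number of evaluations of individual resolvents with which a deterministic method is guaranteed to find an $\varepsilon$-solution, in every dimension. Computing all residuals and stepping along the largest one gives $N(t,\kappa)=O(t\kappa^2)$ by the usual Fejér estimate. We are not aware of a better published bound for general resolvents.

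Two neighbouring problems are well understood. For a single nonexpansive map, Halpern's iteration needs $O(\kappa)$ evaluations [11], and this is optimal [16]; see [8, 9] for related lower bounds. When the $J_i$ are projections, the functions $\|g_i\|$ are convex. The randomized methods of Carmon et al. [5] and Asi et al. [1] for minimizing a maximum of convex functions then apply, and the latter uses $t\kappa^{2/3}+\kappa^2$ evaluations up to logarithms. Woodworth and Srebro [18] obtained tight bounds for finite sums of convex functions. None of these results covers (1.1), because a general resolvent has a nonconvex residual norm and no potential.

**Our Contributions.** We prove that there are absolute constants $c,C>0$ such that, for all $t\ge2$ and $\kappa\ge8$,

$$c\left(t\kappa+\frac{\sqrt t\,\kappa^2}{\log^4\kappa}\right)\le N(t,\kappa)\le C\left(t\kappa\log t+\sqrt t\,\kappa^2\log^2t\right). \tag{1.3}$$

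The upper bound is Theorem 3.6 and the lower bound is Theorem 3.10. The lower bound already holds for $\mathcal T_i=I$, so (1.3) also describes the problem of finding a common fixed point of $t$ firmly nonexpansive maps. Its second term remains valid for randomized linear-span methods.

Section 4 gives two consequences. First, inertia cannot improve the order $t\kappa^2$, beyond logarithmic factors, for a deterministic method that evaluates each of the fixed resolvents once per iteration. Second, for affine resolvents the factor $\sqrt t$ disappears, so no affine example can prove the lower bound.

Our algorithm uses several known devices: the Peaceman–Rachford reflection [12], a vector passed from one operator to the next as in [14], weight doubling as in Clarkson's algorithm [7], and a projection step of the type in [13]. The reduction to zero-respecting methods comes from [4], and the term $t\kappa$ is an adaptation of [18]. The new elements are the test that allocates the evaluations and the nonlinear instance that forces the factor $\sqrt t$.

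## 2. Preliminaries

We write $\Delta f$ for the difference of the values of $f$ at two given points.

**Definition 2.1.** A map $g:\mathcal H\to\mathcal H$ is *firmly nonexpansive* if $\langle\Delta g,\Delta x\rangle\ge\|\Delta g\|^2$ for every pair of points. The resolvent of a maximal monotone operator $\mathcal B$ is $J_r^{\mathcal B}=(I+r\mathcal B)^{-1}$, $r>0$.

**Lemma 2.2.** *(i) [2] Let $r>0$. A map $g:\mathcal H\to\mathcal H$ is firmly nonexpansive if and only if $g=I-J_r^{\mathcal B}$ for some maximal monotone $\mathcal B$.*

*(ii) [10] A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

If $\|\mathcal T_i\|\le 1$, then (i) shows that $g_i$ is nonexpansive and that $G_i:=\mathcal T_i^*g_i$ satisfies

$$\langle\Delta G_i,\Delta x\rangle\ge\|\Delta g_i\|^2,\qquad\|G_i(x)\|\le\|g_i(x)\|. \tag{2.1}$$

**Definition 2.3.** A *call* returns $J_i(y)$ for one index $i$ and one point $y$. A *method* knows $x_0,R,\varepsilon$ and the $\mathcal T_i$, chooses each call as an arbitrary function of the earlier answers, and finally outputs a point.

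When $\mathcal H=\mathcal H_i=\mathbb R^d$, $\mathcal T_i=I$ and $x_0=0$, we regard $g_i(y)$ as the answer. A deterministic or randomized method is then *zero-respecting* if each query, and the output, vanishes on every coordinate on which all earlier answers vanish. Linear-span methods have this property.

**Lemma 2.4** (cf. [4])**.** *Let $\mathsf M$ be a deterministic method on $\ell^2$ with $\mathcal T_i=I$ and $x_0=0$, making at most $N$ calls, and let $d\ge 1$. There is a deterministic zero-respecting method $\mathsf M'$ on $\mathbb R^d$, making at most $N$ calls, with the following property. For all firmly nonexpansive $g_1,\dots,g_t$ on $\mathbb R^d$, there is a linear isometry $U:\mathbb R^d\to\ell^2$ such that the output of $\mathsf M$ on $(Ug_iU^*)_i$ has the same residual norms as the output of $\mathsf M'$ on $(g_i)_i$.*

*Proof.* The method $\mathsf M'$ simulates $\mathsf M$ and chooses the columns $u_j$ of $U$ as they are needed. When $\mathsf M$ queries $(i,x)$, it queries $(i,\xi)$, where $\xi_j=\langle u_j,x\rangle$ if $u_j$ has been chosen and $\xi_j=0$ otherwise. For each new nonzero coordinate of $g_i(\xi)$, it chooses a unit vector $u_j$ orthogonal to the earlier columns and to all queries so far. It returns $\sum_jg_i(\xi)_ju_j$ to $\mathsf M$.

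The output is translated in the same way, and the remaining columns are chosen orthogonal also to the output. Then $\xi=U^*x$ for every query and for the output. □

The maps $Ug_iU^*$ are firmly nonexpansive, and $U$ sends common zeros of the $g_i$ to common zeros of these maps.

**Lemma 2.5.** *Let $\chi(a,b)=\max\{a-b,0\}$ and $\psi(a,b)=\min\{b,\chi(a,b)\}$. Then*

$$\Delta\chi\,\Delta(a-b)\ge(\Delta\chi)^2\ \text{ on }\mathbb R^2,\qquad\Delta\psi\,\Delta a-\Delta\chi\,\Delta b\ge(\Delta\psi)^2\ \text{ on }\{b\ge0\}.$$

*Proof.* The first inequality is clear. The half-plane $b\ge0$ is the union of the regions $a\le b$, $b\le a\le2b$ and $a\ge2b$. On them $(\psi,\chi)$ equals $(0,0)$, $(a-b,a-b)$ and $(b,a-b)$, respectively.

Parametrize the segment between the two points affinely by $[0,1]$. In each region $\psi'\Delta a-\chi'\Delta b=(\psi')^2$. Integration and the Cauchy–Schwarz inequality give the second claim. □

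## 3. Main result

We begin with the upper bound.

**Assumptions 3.1.**

*(a) $t\ge2$, $\Omega\neq\emptyset$, and $\|\mathcal T_i\|\le1$ for all $i$.*

*(b) $\varepsilon>0$, and $K$ is an integer with $1\le K\le\sqrt t$.*

*(c) $\eta=1/t$, $m=\log(5t)$ and $\varrho=\varepsilon K/(16m)$.*

If only bounds $\|\mathcal T_i\|\le L_i$ are given, replace $\mathcal T_i$ by $\mathcal T_i/L_i$ and $J_i$ by $J_i(L_i\,\cdot)/L_i$. This divides the $i$th residual by $L_i$.

The method works in stages of at most $K$ sweeps. Each output is represented by a group of *copies*, and the size of the group is the number of calls that the output receives in a sweep.

**Algorithm 3.2.** *Self-Adaptive Allocation for the Split Common Null Point Problem*

Start with the centre $x=x_0$.

**Step 1** (new stage). Discard all copies. Set $w=S=0$, $Q=0$ and $k=1$. Give each output a group of one new copy. A copy $c$ carries vectors $o_c,z_c,A_c\in\mathcal H$ and numbers $C_c,D_c$, all zero when it is created.

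**Step 2** (sweep $k$). For $i=1,\dots,t$ in turn, do the following.

(a) *Visit* each copy $c$ in the current group of output $i$. A visit computes

$$v=(1-\eta)(w+o_c)+\eta z_c,\quad g=g_i(x+v),\quad a=\mathcal T_i^*g,\quad y=v-\tfrac12a,\quad h=\tfrac12(w+o_c-y),$$

and then updates

$$\begin{gathered}w\leftarrow w-h,\qquad o_c\leftarrow o_c-h,\qquad z_c\leftarrow2y-z_c,\\ A_c\leftarrow A_c+a,\qquad C_c\leftarrow C_c+\langle a,v\rangle,\qquad D_c\leftarrow D_c+\|g\|^2,\\ S\leftarrow S+a,\qquad Q\leftarrow Q+\|g\|^2-\langle a,v\rangle.\end{gathered}$$

If $Q>\varrho^2$ after a visit, replace $x$ by $x-QS/\|S\|^2$ and go to Step 1.

(b) Compute the *loads*

$$\Lambda_c=K\big(C_c+3\varrho\|A_c\|+D_c\big)+\|z_c\|^2.$$

If their mean over the group is at most $32\varrho^2$, *accept* the visits just made. Otherwise *retire* the group, replace it by a group of twice as many new copies, and repeat (a) and (b) for the same output. Retired copies are never changed again.

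**Step 3.** Let $\bar z_k$ be the mean of $z_c$ over all current copies of all outputs. Set $z_c\leftarrow2\bar z_k-z_c$ for these copies. If $k<K$, increase $k$ and go to Step 2. If $k=K$, stop and output $x+\frac1K\sum_{j=1}^K\bar z_j$.

In the next three lemmas we fix a stage. Sums over $c$ include the retired copies. Put

$$E:=2(1-\eta)\Big(\|w\|^2+\sum_c\|o_c\|^2\Big)+\frac\eta2\sum_c\|z_c\|^2+\frac12\sum_cD_c.$$

**Lemma 3.3.** *Throughout the stage, and for every $x^*\in\Omega$,*

$$E\le Q,\qquad S=-4(1-\eta)w-\eta\sum_cz_c,\qquad\langle S,x^*-x\rangle\le-Q.$$

*Proof.* All three relations hold initially. Creating copies does not affect them. Neither does Step 3, which preserves $\sum_cz_c$ and $\sum_c\|z_c\|^2$.

Consider a visit, and mark the updated values by primes. We have $w'+o_c'=y$ and

$$a=2(v-y)=4(1-\eta)h+2\eta(z_c-y)=4(1-\eta)h+\eta(z_c-z_c'). \tag{3.1}$$

This proves the formula for $S$. Moreover,

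$$\|w\|^2+\|o_c\|^2-\|w'\|^2-\|o_c'\|^2=2\langle h,y\rangle+2\|h\|^2,\qquad\|z_c\|^2-\|z_c'\|^2=4\langle z_c-y,y\rangle.$$

By (3.1) and (2.1),

$$E'-E\le-\langle a,y\rangle+\tfrac12\|g\|^2=-\langle a,v\rangle+\tfrac12\|a\|^2+\tfrac12\|g\|^2\le Q'-Q.$$

Finally, (2.1) gives $\langle a,x+v-x^*\rangle\ge\|g\|^2$. Summing over the visits proves the last relation. □

**Lemma 3.4.** *At most $4t$ copies are created in a stage.*

*Proof.* Consider a test in Step 2(b), and assume that at most $4t$ copies have been created so far. The stage has not ended, so $0\le E\le Q\le\varrho^2$ at all times up to this test. Since $2(1-\eta)\ge1$, at all these times

$$\|w\|^2+\sum_c\|o_c\|^2\le\varrho^2,\qquad\sum_c\|z_c\|^2\le2t\varrho^2,\qquad\sum_cD_c\le2\varrho^2. \tag{3.2}$$

Every visit therefore has $\|y\|=\|w'+o_c'\|\le\sqrt2\varrho$ and $\|a\|\le\sqrt2\varrho$, so that $\|v\|\le3\varrho$.

Put $\beta_c=C_c+3\varrho\|A_c\|$. Then

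$$\sum_{\text{visits of }c}\langle a,v-u\rangle\le\beta_c\qquad\text{whenever }\|u\|\le3\varrho. \tag{3.3}$$

If $u$ is the mean of the points $v$ in this sum, we may replace $a$ by $a-G_i(x+u)$ without changing the sum. By (2.1) the sum is then nonnegative. Hence $\beta_c\ge0$, and all loads are nonnegative.

Summing (3.1) over the visits of $c$ gives

$$\|A_c\|\le4\|o_c\|+\eta\sum_{\text{visits of }c}\big(\|z_c\|+\|z_c'\|\big).$$

A copy is visited at most once in each sweep. Thus the vectors $z_c$ of one sweep are the values at its beginning, or zero for new copies. The vectors $z_c'$ are the values at its end, or at the present test. By (3.2), the norms in either family add up to at most $\sqrt{4t\cdot2t}\,\varrho\le3t\varrho$. It follows that

$$\sum_c\|A_c\|\le8\sqrt t\,\varrho+6K\varrho\le14\sqrt t\,\varrho.$$

Also $\sum_cC_c=\sum_cD_c-Q\le2\varrho^2$. Using $K\le\sqrt t$, we obtain

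$$\sum_c\Lambda_c\le K(4+42\sqrt t)\varrho^2+2t\varrho^2\le48t\varrho^2. \tag{3.4}$$

Let $n'$ be the number of retired copies after the test. Each retired group has mean load greater than $32\varrho^2$, so $n'\le3t/2$. The number of copies created is now $t+2n'\le4t$. The lemma follows by induction over the tests. □

**Lemma 3.5.** *If the stage completes $K$ sweeps, its output is an $\varepsilon$-solution.*

*Proof.* Fix an output $i$. Its successive groups have sizes $1,2,4,\dots$, so there are at most $m$ of them by Lemma 3.4. In each sweep the visits of exactly one of these groups are accepted.

Give an accepted visit in a group $\mathcal C$ the weight $1/(K|\mathcal C|)$. These weights add up to one. Denote the corresponding average by $\mathbb E$, and put $\bar v=\mathbb Ev$ and $\bar y=\mathbb Ey$.

For each group with accepted visits, consider its last successful test. At that time $A_c,C_c,D_c$ are sums over exactly the accepted visits of $c$. Since $\|\bar v\|\le3\varrho$, the test and (3.3) give

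$$\mathbb E\langle a,v-\bar v\rangle+\mathbb E\|g\|^2\le\frac{32m\varrho^2}{K^2}. \tag{3.5}$$

By (2.1),

$$\mathbb E\|g-g_i(x+\bar v)\|^2\le\mathbb E\langle a-G_i(x+\bar v),v-\bar v\rangle=\mathbb E\langle a,v-\bar v\rangle.$$

Thus both terms in (3.5) are nonnegative, and

$$\|g_i(x+\bar v)\|\le\frac{8\sqrt m\,\varrho}K,\qquad\|\bar v-\bar y\|=\tfrac12\|\mathbb Ea\|\le\frac{3\sqrt m\,\varrho}K. \tag{3.6}$$

An accepted visit in sweep $j$, followed by Step 3, adds $2(\bar z_j-y)$ to $z_c$. Suppose the last successful test of a group occurs in sweep $k$, and let $\hat z_c$ be the value of $z_c$ at that test. Then

$$\sum_{\text{accepted visits of }c}(\bar z_j-y)=\bar z_k-\tfrac12\hat z_c.$$

There are at least $t$ current copies, so (3.2) gives $\|\bar z_k\|\le\sqrt2\varrho$. By the test, the mean of $\|\hat z_c\|$ over the group is at most $\sqrt{32}\varrho$. Averaging over each group and summing over the groups, we get

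$$\Big\|\frac1K\sum_{j=1}^K\bar z_j-\bar y\Big\|\le\frac{5m\varrho}K.$$

Since $g_i$ is nonexpansive, this and (3.6) bound the $i$th residual of the output by $16m\varrho/K=\varepsilon$. □

**Theorem 3.6.** *Let Assumptions 3.1 hold, let $\operatorname{dist}(x_0,\Omega)\le R$, and put $\kappa=R/\varepsilon$. Algorithm 3.2 outputs an $\varepsilon$-solution after at most*

$$4tK\left(1+\frac{2^{12}m^2\kappa^2}{K^2}\right) \tag{3.7}$$

*calls. If $\kappa\ge1$ and $K=\min\{\lfloor\sqrt t\rfloor,\lceil m\kappa\rceil\}$, this number is $O(t\kappa\log t+\sqrt t\,\kappa^2\log^2t)$.*

*Proof.* By Lemma 3.4, a stage makes at most $4tK$ calls. Suppose it ends with $Q>\varrho^2$. By Lemma 3.3, $S\ne0$, and the new centre $x^+$ is the projection of $x$ onto a half-space containing $\Omega$. Lemmas 3.3 and 3.4 and the Cauchy–Schwarz inequality give

$$\|S\|^2\le\big(8(1-\eta)+2\eta\cdot4t\big)E\le16Q.$$

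Hence, for $x^*\in\Omega$,

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{Q^2}{\|S\|^2}\le\|x-x^*\|^2-\frac{\varrho^2}{16}.$$

At most $16R^2/\varrho^2=2^{12}m^2\kappa^2/K^2$ stages can end in this way. The stage after the last of them completes $K$ sweeps, and Lemma 3.5 applies.

For the stated choice of $K$, we have $tK\le2tm\kappa$ and $tm^2\kappa^2/K\le tm\kappa+2\sqrt t\,m^2\kappa^2$. □

We now turn to the lower bound. From here to the end of the section, $t\ge2$, $\mathcal T_i=I$ and $x_0=0$. By Lemma 2.2(i), it suffices to construct firmly nonexpansive maps $g_i$ with a common zero.

The starting point is a chain of coordinates in which each link belongs to one unknown output. On its own, such a chain is too easy, because a method can spread its error thinly over many links. We therefore add, on every dyadic interval, a nonlinear block that detects this spreading. To prevent the block from serving as a shortcut, we hide it among $t-1$ decoys. All decoys together contribute no more to the squared norm of the solution than a constant multiple of what the true block contributes.

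Put $P=1+\sqrt t$. Let $\psi_1=\chi$, and let $\psi_\ell=\psi$ for $\ell\ge2$. For $\ell\ge1$ and $\omega\in\{1,P\}$, we define a map $\Phi=\Phi^{\ell,\omega}$ of the variable $\zeta=(u,p_1,\dots,p_\ell,s)\in\mathbb R^{\ell+2}$. Evaluate $\chi$ and $\psi_\ell$ at $(a,b)=(u/P,\ p_\ell/\omega)$, put $p_0=p_\ell+\chi$, and set

$$\Phi_u=\frac{\chi+(\omega-1)\psi_\ell}P,\qquad\Phi_j=p_j-p_{j-1}\quad(1\le j\le\ell),\qquad\Phi_s=s-\sqrt{\omega-1}\,\psi_\ell. \tag{3.8}$$

If $\ell\ge2$ and $\omega=P$, we use this definition only on the half-space $p_\ell\ge0$.

**Lemma 3.7.** *The map $\Phi^{\ell,\omega}$ has an extension to $\mathbb R^{\ell+2}$ with the following properties.*

*(i) $\langle\Delta\Phi,\Delta\zeta\rangle\ge\frac12\|\Delta\Phi\|^2$.*

*(ii) $\Phi$ vanishes at $0$ and at $(P,\omega,\dots,\omega,0)$.*

*(iii) If $0\le j\le\ell-2$ and $p_{j+1}=\dots=p_\ell=0$, then $\Phi^{\ell,P}(\zeta)=\Phi^{\ell,1}(\zeta)$, and the components $\Phi_{j+2},\dots,\Phi_\ell$ vanish.*

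*Proof.* Parts (ii) and (iii) follow from (3.8), because $\psi(a,0)=0$. For (i), take two points at which (3.8) applies, and put $\phi=\sqrt{\omega-1}\,\psi_\ell$. Telescoping gives

$$\sum_{j=1}^\ell\Delta\Phi_j\Delta p_j=\frac12\sum_{j=1}^\ell(\Delta\Phi_j)^2+\frac{(\Delta p_\ell)^2-(\Delta p_0)^2}2=\frac12\sum_{j=1}^\ell(\Delta\Phi_j)^2-\omega\Delta\chi\Delta b-\frac12(\Delta\chi)^2.$$

By Lemma 2.5,

$$\Delta\Phi_u\Delta u-\omega\Delta\chi\Delta b=\Delta\chi\,\Delta(a-b)+(\omega-1)\big(\Delta\psi_\ell\Delta a-\Delta\chi\Delta b\big)\ge(\Delta\chi)^2+(\Delta\phi)^2.$$

Also $\Delta\Phi_s\Delta s\ge\frac12(\Delta\Phi_s)^2-\frac12(\Delta\phi)^2$. Adding these relations, we find

$$\langle\Delta\Phi,\Delta\zeta\rangle\ge\frac12\Big[\sum_j(\Delta\Phi_j)^2+(\Delta\Phi_s)^2+(\Delta\chi)^2+(\Delta\phi)^2\Big].$$

The Cauchy–Schwarz inequality gives $(\Delta\Phi_u)^2\le\omega P^{-2}[(\Delta\chi)^2+(\Delta\phi)^2]$, and $\omega\le P^2$. This proves (i) where (3.8) applies. Inequality (i) says exactly that $I-\Phi$ is nonexpansive, so Lemma 2.2(ii) provides the extension. □

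Fix these extensions. Let $\nu\ge0$ be an integer, $n=2^\nu$ and $\sigma=\sqrt{2(\nu+1)}$. Let $\mathcal D$ consist of the dyadic intervals $e=[k,k']\subset[0,n]$ of lengths $\ell_e\in\{1,2,4,\dots,n\}$. Choose an *owner* $\iota_e\in\{1,\dots,t\}$ for each $e\in\mathcal D$.

Our space has the coordinates

$$X_k\ \ (1\le k\le n),\qquad s_e\ \ (e\in\mathcal D),\qquad Y_{e,i,j}\ \ (e\in\mathcal D,\ 1\le i\le t,\ 1\le j\le\ell_e).$$

We also use the constant $X_0:=\sigma P$. For $e=[k,k']$ and $\ell=\ell_e$, define an affine map and a parameter by

$$L_{e,i}\xi=\begin{cases}(X_k/\sigma,\ Y_{e,i,1},\dots,Y_{e,i,\ell-1},\ X_{k'}/\sigma,\ s_e),&i=\iota_e,\\(X_k/\sigma,\ Y_{e,i,1},\dots,Y_{e,i,\ell-1},\ Y_{e,i,\ell},\ s_e),&i\ne\iota_e,\end{cases}\qquad\omega_{e,i}=\begin{cases}P,&i=\iota_e,\\1,&i\ne\iota_e.\end{cases}$$

Let $M_{e,i}$ be the linear part of $L_{e,i}$, and set

$$g_i(\xi)=\frac12\sum_{e\in\mathcal D}M_{e,i}^*\,\Phi^{\ell_e,\omega_{e,i}}(L_{e,i}\xi). \tag{3.9}$$

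**Lemma 3.8.** *For every choice of owners, the maps (3.9) are firmly nonexpansive and have a common zero of norm at most $R_0:=4\sqrt{n(\nu+1)t}$. At every point $\xi$ with $X_n=0$,*

$$\max_i\|g_i(\xi)\|\ge\varepsilon_0:=\frac{t^{1/4}}{8(\nu+1)}.$$

*Proof.* Each $k$ is an endpoint of at most $\sigma^2$ intervals, so $\sum_e\|M_{e,i}\xi\|^2\le\|\xi\|^2$. By Lemma 3.7(i),

$$\langle\Delta g_i,\Delta\xi\rangle\ge\frac14\sum_e\big\|\Delta(\Phi^{\ell_e,\omega_{e,i}}\circ L_{e,i})\big\|^2\ge\|\Delta g_i\|^2.$$

By Lemma 3.7(ii), the point with $X_k=\sigma P$, $Y_{e,i,j}=\omega_{e,i}$ and $s_e=0$ is a common zero. Since $\sum_e\ell_e=n(\nu+1)$ and $t\le P^2\le4t$, its squared norm is at most

$$n\sigma^2P^2+n(\nu+1)(P^2+t)\le16n(\nu+1)t.$$

Now let $X_n=0$, and put $a_k=X_k/(\sigma P)$. Then $a_0=1$ and $a_n=0$. Let $q+1$ be the first index with $a_{q+1}<\frac12$. The binary expansion of $q$ divides $[0,q]$ into at most $\nu$ dyadic intervals. Together with $[q,q+1]$, they give at most $\nu+1$ intervals across which the sequence $(a_k)$ drops by more than $\frac12$ in total. One of them, say $e=[k,k']$, satisfies

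$$a_k-a_{k'}\ge\frac1{2(\nu+1)}.$$

If $\ell_e\ge2$, then $k'\le q$ and so $a_{k'}\ge\frac12$. In either case (3.8) applies to the block of the owner, and $\psi_{\ell_e}(a_k,a_{k'})\ge1/(2(\nu+1))$.

The $s_e$-coordinate of $g_i(\xi)$ is $\frac12(s_e-t^{1/4}\psi_{\ell_e})$ for $i=\iota_e$, and it is $\frac12s_e$ for every other $i$. One of these two numbers has absolute value at least $t^{1/4}\psi_{\ell_e}/4\ge\varepsilon_0$. □

**Lemma 3.9.** *Choose the owners independently and uniformly. A deterministic zero-respecting method with at most $N$ calls outputs a point with $X_n\ne0$ with probability at most $4(\nu+1)N/(nt)$.*

*Proof.* We maintain a frontier $F$, initially $0$. An interval $[k,k']$ is *finished* if $k'\le F$, *active* if $k\le F<k'$, and *dormant* if $F<k$.

Let $n_{e,i}$ count the calls to output $i$ made while $e$ is active. The call that raises $n_{e,i}$ to $\ell_e$ is a *trial* of $e$. The trial *succeeds* if $i=\iota_e$. After each call, we move $F$ to the largest right endpoint of an interval with a successful trial, if there is one. We reveal the outcomes of all trials and the owners of all finished intervals.

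Call the following coordinates *open*:

- $X_1,\dots,X_F$;
- all $s_e$ and $Y_{e,i,j}$ with $e$ finished;
- all $s_e$, and all $Y_{e,i,j}$ with $j\le n_{e,i}$, with $e$ active.

We claim that each answer is determined by the query and the revealed information, and is supported on the coordinates that are open after the call. By induction, the query is supported on open coordinates. Consider the term of $e=[k,k']$ in (3.9).

- If $e$ is dormant, then $L_{e,i}\xi=0$ and the term vanishes.
- If $e$ is finished, its owner is known and all its coordinates are open.
- If $e$ is active and $n_{e,i}\le\ell_e-2$ before the call, apply Lemma 3.7(iii) with $j=n_{e,i}$. The term does not depend on the owner. It involves only $X_k$, $s_e$ and $Y_{e,i,1},\dots,Y_{e,i,j+1}$.
- In the remaining case, the trial of $e$ at $i$ is the present call or an earlier one. If it fails, the term is known and all its coordinates are open after the call. If it succeeds, $e$ is finished after the call.

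This proves the claim. In particular, the output has $X_n=0$ unless $F=n$.

Given the revealed information, the owner of an unfinished interval is uniform on the indices not yet tried for it. Thus its $j$th trial succeeds with conditional probability $1/(t-j+1)$, which is at most $2/t$ for $j\le t/2$. If $V_e$ is the total number of trials of $e$, then

$$\mathbb P(e\text{ has a successful trial})\le\frac2t\,\mathbb EV_e+\mathbb P(V_e>t/2)\le\frac4t\,\mathbb EV_e.$$

At least $\ell_eV_e$ calls are made while $e$ is active, and at most $\nu+1$ intervals are active at any time. Hence $\sum_e\ell_eV_e\le(\nu+1)N$. A successful trial of $e$ advances $F$ by at most $\ell_e$. Therefore the final frontier satisfies

$$\mathbb EF\le\frac4t\,\mathbb E\sum_e\ell_eV_e\le\frac{4(\nu+1)N}t.$$

Markov's inequality completes the proof. □

**Theorem 3.10.** *There is an absolute constant $c>0$ with the following property. Let $t\ge2$ and $\kappa=R/\varepsilon\ge8$, and consider instances of (1.1) with $\mathcal T_i=I$, $x_0=0$ and $\operatorname{dist}(0,\Omega)\le R$.*

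*(a) If a randomized zero-respecting method makes at most $N$ calls and finds an $\varepsilon$-solution with probability at least $\frac12$ on every finite-dimensional instance, then*
$$N\ge c\sqrt t\,\kappa^2/\log^4\kappa.$$

*(b) If a deterministic method makes at most $N$ calls and finds an $\varepsilon$-solution on every instance in $\ell^2$, then*
$$N\ge c\big(t\kappa+\sqrt t\,\kappa^2/\log^4\kappa\big).$$

*Proof.* Replacing $g_i$ by $\lambda g_i(\cdot/\lambda)$ multiplies distances and residuals by $\lambda$. It therefore suffices to use instances whose distance bound $R_0$ and residual bound $\varepsilon_0$ satisfy $R_0/\varepsilon_0<\kappa$.

(a) Suppose first that $\kappa^2\le2^{10}\sqrt t$. On $\mathbb R$, let $g_\iota(\xi)=\xi-R$ for one uniformly chosen index $\iota$, and let the other maps vanish. A zero-respecting method fails unless it calls $\iota$, which happens with probability at most $N/t$. Hence $N\ge t/2\ge2^{-11}\sqrt t\,\kappa^2$.

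Otherwise, let $\nu\ge0$ be the largest integer for which the instance (3.9) satisfies

$$(R_0/\varepsilon_0)^2=2^{10}\,2^\nu(\nu+1)^3\sqrt t<\kappa^2.$$

Then $\nu+1\le2\log\kappa$, and maximality gives

$$n\ge\frac{2^{-14}\kappa^2}{(\nu+1)^3\sqrt t}.$$

Condition on the random choices of the method and apply Lemmas 3.8 and 3.9. The success probability, averaged over the owners, is at most $4(\nu+1)N/(nt)$. Thus

$$N\ge\frac{nt}{8(\nu+1)}\ge\frac{2^{-21}\sqrt t\,\kappa^2}{\log^4\kappa}.$$

(b) By Lemma 2.4, we may assume that the method is zero-respecting on the finite-dimensional space under consideration. The proof of (a) then gives the second term. For $t\le3$, that term dominates $t\kappa$ up to an absolute constant.

Let $t\ge4$, $q=\lfloor t/4\rfloor$ and $n=\lceil\kappa/4\rceil-1$. Suppose that $N\le nq$. Divide the calls into $n$ rounds of at most $q$ calls each. Choose two disjoint classes of $2q$ outputs, labelled odd and even. Put $k$ in the set $\mathcal S_i$ if output $i$ belongs to the class of the parity of $k$ and is not called in round $k$. With $f_1,\dots,f_n$ the standard basis of $\mathbb R^n$, $f_0=0$ and $\xi_0=1$, define

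$$g_i(\xi)=\frac12\sum_{k\in\mathcal S_i}(\xi_k-\xi_{k-1})(f_k-f_{k-1}).$$

The summands have disjoint supports, so $g_i$ is firmly nonexpansive. The point $(1,\dots,1)$ is a common zero of norm $\sqrt n$.

By induction, the queries and answers of round $k$ are supported on the first $k-1$ coordinates. The answers depend only on the sets $\mathcal S_i\cap\{1,\dots,k-1\}$. Hence the definition is consistent, and the output has $\xi_n=0$.

Each $k$ lies in at least $q$ of the sets $\mathcal S_i$. At the output we therefore have

$$\sum_i\|g_i(\xi)\|^2\ge\frac q4\sum_{k=1}^n(\xi_k-\xi_{k-1})^2\ge\frac q{4n}.$$

At most $4q$ of the maps are nonzero, so some residual is at least $1/(4\sqrt n)$. Here $R_0/\varepsilon_0=4n<\kappa$, and the method fails. We conclude that $N>nq\ge t\kappa/64$. □

Theorems 3.6 and 3.10 together prove (1.3).

## 4. Examples

**Example 4.1** (Inertial and cyclic methods)**.** Let $t\ge2$ and $\kappa\ge8$. Suppose that a deterministic method calls every resolvent once in each iteration. This includes (1.2) with $U_j=I$ and $r_{i,n}=r_i$, and its variants with any number of inertial terms and any adaptive coefficients.

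Take an instance with two outputs and add $t-2$ outputs with $\mathcal B_i=0$. Only two calls in each iteration give information. By Theorem 3.10 with two outputs, the method needs at least a constant multiple of $\kappa^2/\log^4\kappa$ iterations in the worst case. It therefore needs at least a constant multiple of $t\kappa^2/\log^4\kappa$ calls. For $t\le\kappa^2$, Algorithm 3.2 improves on every such method by a factor $\sqrt t$, up to logarithms.

**Example 4.2** (Affine resolvents and projections)**.** Suppose that every function $\|g_i\|$ is convex. This holds if each $J_i$ is affine or is a metric projection. In Algorithm 3.2, use the simpler load

$$\Lambda_c=KD_c+\|z_c\|^2,$$

and allow $1\le K\le t$.

By (3.2), $\sum_c\Lambda_c\le4t\varrho^2$, so Lemma 3.4 still holds. In Lemma 3.5, the test gives $\mathbb E\|g\|^2\le32m\varrho^2/K^2$, and convexity gives $\|g_i(x+\bar v)\|\le(\mathbb E\|g\|^2)^{1/2}$. The rest of the proof is unchanged, so (3.7) remains valid. For $\kappa\ge1$ and $K=\min\{t,\lceil m\kappa\rceil\}$, the number of calls is

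$$O\big(t\kappa\log t+\kappa^2\log^2t\big).$$

With $t=\lfloor\kappa\rfloor$ outputs, affine problems thus need $O(\kappa^2\log^2\kappa)$ calls. By Theorem 3.10, nonlinear problems need at least a constant multiple of $\kappa^{5/2}/\log^4\kappa$.

**Example 4.3** (Fixed point constraints)**.** A constraint $x=Ux$ with $U$ nonexpansive can be added as one more output, with $\mathcal T=I$ and $J=(I+U)/2$. Thus Theorem 3.6 covers the problem of [15] when the $U_j$ are nonexpansive. It does not cover merely quasi-nonexpansive $U_j$, because Lemmas 3.4 and 3.5 use (2.1) at pairs of points that are not solutions.

## 5. Discussion

For deterministic methods and fixed resolvents, (1.3) gives the worst-case cost of (1.1) in both the accuracy and the number of outputs, up to logarithms. For $t\le\kappa^2$, the available gain over simultaneous methods is a factor $\sqrt t$, again up to logarithms. It comes from choosing adaptively which resolvent to evaluate, and inertial terms alone cannot produce it.

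We have not determined the exact logarithmic factors. The randomized lower bound is proved only for zero-respecting methods, and the lower bounds do not treat methods that vary the resolvent parameters. The constants in Algorithm 3.2 were chosen to keep the proof short, and we make no claim about its numerical performance.

## References

1. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Stochastic bias-reduced gradient methods, *Advances in Neural Information Processing Systems*, **34** (2021).
2. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
3. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
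5. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, *Conference on Learning Theory*, 2021.
6. Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algor.*, **8** (1994), 221–239.
7. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.
8. U. Jang, E. K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.
9. Z. Jia, Y. Shehu, Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643, 2026.
10. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.
11. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), 405–418.
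12. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
13. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28** (2012), 085004.
14. Y. Malitsky, M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.*, **201** (2023), 231–262.
15. C. C. Okeke, A. Adamu, R. Promkam, P. Sunthrayuth, Two-step inertial method for solving split common null point problem with multiple output sets in Hilbert spaces, *AIMS Mathematics*, **8** (2023), 20201–20222.
16. J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *International Conference on Machine Learning*, 2022.
17. S. Reich, T. M. Tuyen, Two new self-adaptive algorithms for solving the split common null point problem with multiple output sets in Hilbert spaces, *J. Fixed Point Theory Appl.*, **23** (2021), 16.
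18. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, **29** (2016).
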